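\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\newtheorem{dfn}{Definition}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}

\title{Worst-case Strategy-proof Scoring Rules:\\ Exact Conditions on the Numbers of Agents and Alternatives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study \emph{worst-case strategy-proofness (WCSP)} with $n\ge2$ agents and $m\ge3$ alternatives. Ikeda (2026) shows that the anti-plurality rule with fixed-order tie-breaking is WCSP exactly when $n\ge 2m-1$. We prove that some tie-breaking makes the anti-plurality rule WCSP if and only if $n\ge m$ or $3\le n<2m/3$. The rule can then be chosen Pareto efficient and, unless $n=m=3$, also anonymous. A WCSP scoring rule that is not an anti-plurality rule exists if and only if $n<m$ or $(n,m)=(5,3)$. Under fixed-order tie-breaking, Ikeda's rule is the only WCSP scoring rule, with no restriction on $n$ and $m$. Finally, for $1\le q<m$, some WCSP voting rule always avoids the $q$ worst alternatives of every agent if and only if $n\ge3$ and $m>n(q+\frac12)$.
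\end{abstract}

\section{Introduction}

With three or more alternatives, only dictatorships are both strategy-proof and onto \citep{gibbard,satterthwaite}. One response is to forbid only those manipulations that agents are most likely to attempt. \citet{troyan} forbid manipulations that improve an agent's best or worst possible outcome, a test that many familiar voting rules pass \citep{aziz}. \citet{ikeda} strengthens the worst-case half of this test. His axiom, \emph{worst-case strategy-proofness (WCSP)}, says that whenever a truthful agent receives the worst outcome that her report can produce, no other report would have served her better against the same reports of the others.

Ikeda's main theorem concerns the anti-plurality rule, which selects an alternative ranked last by the fewest agents. With $n$ agents, $m\ge3$ alternatives, and ties broken by a fixed order, this rule is WCSP exactly when $n\ge2m-1$. He also excludes all other scoring rules under two assumptions: ties are broken by a fixed order, and $n\ge m$. These results leave three questions. Is the threshold $2m-1$ due to the anti-plurality scores or to the fixed order? Can other scores be rescued by a different tie-breaking procedure? What happens when there are fewer agents than alternatives, as when a small committee chooses from a long list?

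We answer the three questions for all $n\ge2$ and $m\ge3$. First, a WCSP anti-plurality rule exists if and only if
\[
n\ge m\qquad\text{or}\qquad 3\le n<\tfrac23\,m
\]
(Theorem \ref{thm:apv}). Thus the threshold falls from $2m-1$ to $m$, and a second range appears, separated from the first by a gap in which every tie-breaking procedure fails. With five alternatives, the fixed order needs nine agents, whereas a suitable procedure exists for every $n$ other than $2$ and $4$. Unlike the fixed-order rule, our rules are Pareto efficient. They are also anonymous, except when $n=m=3$, where anonymity is impossible.

The second range comes from a result on all voting rules. Let $1\le q<m$. If incentives are ignored, every agent can be protected from her $q$ worst alternatives exactly when $m>nq$. Under WCSP, this is possible exactly when $n\ge3$ and $m>n(q+\frac12)$ (Theorem \ref{thm:veto}).

Second, a WCSP scoring rule that is not an anti-plurality rule exists if and only if $n<m$ or $(n,m)=(5,3)$ (Theorem \ref{thm:other}). Hence Ikeda's exclusion of other scoring rules holds for arbitrary tie-breaking apart from one pair $(n,m)$, and in this generality the condition $n\ge m$ cannot be weakened.

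Third, under fixed-order tie-breaking the condition $n\ge m$ can be dropped. Such a scoring rule is WCSP if and only if it has anti-plurality scores and $n\ge2m-1$ (Theorem \ref{thm:fixed}).

Section 2 sets up the model and derives two general implications of WCSP. Section 3 contains the theorems, and Section 4 gives concluding remarks. The longer proofs are in the Appendix.

\subsection{Related work}

The closest work is \citet{ikeda}. Besides the results above, he treats three score vectors under arbitrary tie-breaking. Borda and Dowdall rules are never WCSP, and a plurality rule is WCSP only if it is a dictatorship with two agents. In Theorem \ref{thm:other} we adapt his device of adding agents to a cyclic profile on which all alternatives tie.

\citet{regret} study scoring rules under a different axiom, regret-free truth-telling, with ties broken by a fixed order or by a fixed agent. For example, the fixed-order anti-plurality rule satisfies their axiom exactly when $n\ge m-1$. They too classify score vectors by the number of ranks with non-maximal score, and they use profiles built from a three-agent cycle and pairs of agents. \citet{group} study obvious manipulations by coalitions.

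The study of voters who focus on their worst outcomes goes back at least to \citet{moulin} and \citet{barbera}. \citet{bhm} analyze the worst-case guarantees that a mechanism can offer, including those obtained from vetoes; Theorem \ref{thm:veto} determines which common rank guarantees are compatible with WCSP. Our two-agent argument uses the sets for which an agent is effective \citep{mp}. Its first step is a version of the known link between saddle points and tight game forms \citep[see][]{gurvich}. Two of our constructions single out profiles at which all agents but one agree, a device familiar from \citet{maskin}.

\section{Preliminaries}

\subsection{Model}

We follow the notation of \citet{ikeda}. The agents are $N=\{1,\dots,n\}$ and the alternatives are $X=\{x_1,\dots,x_m\}$. Throughout, $n\ge2$ and $m\ge3$. The set of strict linear orders on $X$ is $\mathcal P$, and a \emph{voting rule} is a map $f:\mathcal P^n\to X$. For $P_i\in\mathcal P$, we write $R_i$ for the associated weak order, $r(P_i,x)$ for the rank of $x$ from the top, and $t_k(P_i)$ for the alternative of rank $k$. A preference written as a list runs from best to worst. The \emph{fixed order} is $x_1\succ\dots\succ x_m$.

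An alternative $y$ \emph{dominates} $x$ at $P$ if $y\mathrel{P_i}x$ for all $i$. A rule is \emph{(Pareto) efficient} if its outcome is never dominated. It is \emph{anonymous} if permuting the agents never changes its outcome. A set $Y\subseteq X$ is \emph{closed} at $P$ if it contains every alternative that dominates one of its members. A nonempty closed set contains an undominated alternative, and we denote the $\succ$-first such alternative by $e(P,Y)$.

\subsection{Worst-case strategy-proofness}

Given $f$, let $O_i(P_i)=\{f(P_i,P_{-i})\mid P_{-i}\in\mathcal P^{n-1}\}$, and let $w_i(P_i)$ be the $P_i$-worst member of $O_i(P_i)$.

\begin{dfn}[\citealp{ikeda}]
A voting rule $f$ is \textbf{worst-case strategy-proof (WCSP)} if, for all $i$, $P$, and $P_i'$,
\[
f(P)=w_i(P_i)\quad\Longrightarrow\quad f(P)\mathrel{R_i}f(P_i',P_{-i}).
\]
\end{dfn}

\begin{dfn}
Let $q\in\{0,\dots,m-1\}$. A voting rule $f$ has the \textbf{$q$-veto property} if $r(P_i,f(P))\le m-q$ for all $i$ and $P$.
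\end{dfn}

Let $B_q(P_i)$ be the set of the $q+1$ lowest alternatives of $P_i$, and let
\[
F_q(P)=X\setminus\bigcup_{i\in N}B_q(P_i).
\]
The set $F_q(P)$ is closed at $P$.

\begin{lem}\label{lem:basic}
Let $f$ have the $q$-veto property. If $f$ is WCSP, then for all $i$, $P$, and $P_i'$,
\begin{equation}\label{eq:lock}
f(P)\in B_q(P_i)\quad\Longrightarrow\quad f(P_i',P_{-i})\in B_q(P_i).
\end{equation}
Conversely, $f$ is WCSP if it satisfies \eqref{eq:lock} and
\begin{equation}\label{eq:reach}
\text{for all $i$ and $P_i$, there is $P_{-i}$ with }f(P)\in B_q(P_i).
\end{equation}
\end{lem}

\begin{proof}
If $f(P)\in B_q(P_i)$, the $q$-veto property gives $f(P)=t_{m-q}(P_i)=w_i(P_i)$. The alternatives not preferred to $t_{m-q}(P_i)$ are exactly those in $B_q(P_i)$, so WCSP implies \eqref{eq:lock}. Under \eqref{eq:reach}, we have $w_i(P_i)=t_{m-q}(P_i)$ for all $i$ and $P_i$, and then \eqref{eq:lock} is the definition of WCSP.
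\end{proof}

Every rule has the $0$-veto property. So, under any WCSP rule, an agent whose last alternative is selected cannot change the outcome.

Next, we show that with two agents, one of them must be able to impose some alternative.

\begin{prop}\label{prop:two}
Suppose $n=2$. If $f$ is WCSP, then $|O_i(P_i)|=1$ for some $i$ and $P_i$.
\end{prop}

\begin{proof}
Let $E_i$ be the family of sets $A\subseteq X$ that contain $O_i(P_i)$ for some $P_i$. Call $x$ \emph{$i$-critical in $A$} if $A\in E_i$ and $A\setminus\{x\}\notin E_i$. We write $j$ for the agent other than $i$.

\medskip\noindent\textbf{Step 1. Critical alternatives are worst outcomes:}
Let $x$ be $i$-critical in $A$, and choose $P_i$ with $\{y\mid y\mathrel{R_i}x\}=A$. Since $O_i(P_i)\not\subseteq A\setminus\{x\}$, we have $x\mathrel{R_i}w_i(P_i)$. Choose $P_j$ with $f(P_i,P_j)=w_i(P_i)$ and $P_i'$ with $O_i(P_i')\subseteq A$. By WCSP, $w_i(P_i)\mathrel{R_i}f(P_i',P_j)\mathrel{R_i}x$. Hence $w_i(P_i)=x$, and in particular $x\in O_i(P_i)\subseteq A$. Applying WCSP again, for every $P_j$,
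\begin{equation}\label{eq:two}
f(P_i,P_j)=x\quad\Longrightarrow\quad O_j(P_j)\cap A=\{x\}.
\end{equation}

\noindent\textbf{Step 2. A forbidden configuration:}
Suppose that $A\cap B=\{x,y\}$, where $x\ne y$, $x$ is $1$-critical in $A$, and $y$ is $2$-critical in $B$. Choose $P_1$ for $(A,x)$ and $P_2$ for $(B,y)$ as in Step 1. Then $f(P)\in\{x,y\}$. If $f(P)=x$, then $y\in O_2(P_2)\cap A$ contradicts \eqref{eq:two}. The case $f(P)=y$ is symmetric. So no such sets exist.

\medskip\noindent\textbf{Step 3. Finding the configuration:}
Suppose that neither $E_1$ nor $E_2$ contains a singleton. Take a minimal $A\in E_1$ and $x\in A$. By Step 1, $(X\setminus A)\cup\{x\}\in E_2$. Let $B$ be a minimal member of $E_2$ inside this set. Every member of $E_1$ meets every member of $E_2$, so $A\cap B=\{x\}$. Choose $y\in B\setminus\{x\}$ and $z\in A\setminus\{x\}$, and put
\[
A'=(A\setminus\{x\})\cup\{y\},\qquad B'=(B\setminus\{x\})\cup\{z\}.
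\]
If $A'\notin E_1$, then $x$ is $1$-critical in $A\cup\{y\}$ and $y$ is $2$-critical in $B$, contrary to Step 2. Thus $A'\in E_1$, and symmetrically $B'\in E_2$. By the minimality of $A$ and $B$, $y$ is $1$-critical in $A'$ and $z$ is $2$-critical in $B'$. Since $A'\cap B'=\{y,z\}$, this contradicts Step 2.
\end{proof}

\section{Main results}

A \emph{score vector} $s\in\mathbb R^m$ satisfies $s(1)\ge\dots\ge s(m)$ and $s(1)>s(m)$. Put $S(P,x)=\sum_{i}s(r(P_i,x))$, and let $W(P)$ be the set of maximizers of $S(P,\cdot)$.

\begin{dfn}
A voting rule $f$ is a \textbf{scoring rule} associated with $s$ if $f(P)\in W(P)$ for all $P$. It is \textbf{with $\succ$} if $f(P)$ is always the $\succ$-first member of $W(P)$. It is an \textbf{anti-plurality rule} if it is associated with a vector satisfying $s(1)=s(m-1)$, and a \textbf{plurality rule} if it is associated with a vector satisfying $s(2)=s(m)$.
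\end{dfn}

Unless a rule is said to be with $\succ$, its choice from $W(P)$ may depend on $P$ in any way. Our starting point is the following result.

\begin{lem}[\citealp{ikeda}, Theorem 1]\label{lem:ikeda}
Suppose $s(1)=s(m-1)$. The associated scoring rule with $\succ$ is WCSP exactly when $n\ge2m-1$.
\end{lem}

\subsection{Anti-plurality rules}

We first determine what can be achieved by changing the tie-breaking procedure.

\begin{thm}\label{thm:apv}
A WCSP anti-plurality rule exists if and only if $n\ge m$ or $3\le n<2m/3$. In these cases it can be chosen efficient and, unless $n=m=3$, also anonymous. If $n=m=3$, no anonymous anti-plurality rule is WCSP.
\end{thm}

The proof has two parts. The part for $n<m$ is a special case of a theorem on arbitrary voting rules.

\begin{thm}\label{thm:veto}
Let $q\in\{1,\dots,m-1\}$. A WCSP voting rule with the $q$-veto property exists if and only if $n\ge3$ and $m>n(q+\frac12)$. In this case it can be chosen anonymous and efficient.
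\end{thm}

\begin{proof}
$(\Longrightarrow)$ Let $f$ be such a rule. No agent can impose an alternative, since another agent may rank it last. By Proposition \ref{prop:two}, $n\ge3$.

Suppose that $m\le n(q+\frac12)$, so that $m\le nq+g$ with $g=\lfloor n/2\rfloor$. Divide $N$ into $g$ groups of at least two agents each. There is a profile $P$ with $F_q(P)=\emptyset$ at which the members of each group share their last alternative. Indeed, if $m\le g$, let every alternative be last for some group. If $m>g$, give the groups distinct last alternatives, and distribute the other $m-g\le nq$ alternatives over the ranks $m-q,\dots,m-1$ of the $n$ agents.

Since $F_q(P)=\emptyset$, we have $f(P)\in B_q(P_i)$ for some $i$. Let $y=t_m(P_i)$, and let $P_i'$ place $B_q(P_i)\setminus\{y\}$ in its last $q$ ranks. By the $q$-veto property, $f(P_i',P_{-i})$ is not in $B_q(P_i)\setminus\{y\}$. It is not $y$ either, because another member of $i$'s group ranks $y$ last. This contradicts \eqref{eq:lock}.

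\medskip\noindent
$(\Longleftarrow)$ Let $n\ge3$ and $m>n(q+\frac12)$. Then $m\ge3q+2\ge2q+3$. We distinguish two cases.

\medskip\noindent\textbf{Case 1. $m>n(q+1)$:}
Here $F_q(P)$ is never empty. Call the set of an agent's $q+1$ highest alternatives her \emph{top set}; it is disjoint from $B_q(P_i)$. Define $f$ as follows.
\begin{itemize}
\item If all agents have the same top set $H$, let $f(P)=e(P,H)$.
\item If exactly $n-1$ agents have the same top set $H$, let $f(P)$ be the remaining agent's best alternative in $H$.
\item Otherwise, let $f(P)=e(P,F_q(P))$.
\end{itemize}
Since $n\ge3$, this rule is well defined, and it is anonymous. It is efficient: in the second clause, an alternative dominating $f(P)$ would belong to $H$ and be better for the remaining agent. It has the $q$-veto property, because the best of $q+1$ alternatives has rank at most $m-q$. Finally, $f(P)\in B_q(P_i)$ holds exactly when all agents other than $i$ have top set $B_q(P_i)$, and then every report of $i$ gives an outcome in that set. So \eqref{eq:lock} and \eqref{eq:reach} hold, and $f$ is WCSP.

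\medskip\noindent\textbf{Case 2. $m\le n(q+1)$:}
Call a set of $q+1$ alternatives a \emph{block}. A \emph{cover} is a multiset of $n$ blocks whose union is $X$. A member of a cover is \emph{isolated} if it is disjoint from the other $n-1$ members.

Every cover has an isolated member. To see this, divide a unit weight for each alternative equally among the members containing it. A member that is not isolated receives at most $q+\frac12$, while the total weight is $m>n(q+\frac12)$.

We next choose an isolated member $\gamma(C)$ of each cover $C$ so that every block is chosen for some cover. Fix a block $B$ and an alternative $a\notin B$. Let $A$ be any block with $a\in A\subseteq X\setminus B$. There are at most $(n-2)(q+1)$ alternatives outside $A\cup B$, and $X\setminus(B\cup\{a\})$ has $m-q-2\ge q+1$ elements. So $A$ and $B$ can be completed to a cover by $n-2$ blocks inside $X\setminus(B\cup\{a\})$. In this cover, $B$ is isolated and $A$ is the only member containing $a$. Hence $B$ is isolated in at least
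\[
\binom{m-q-2}{q}\ge m-q-2
\]
covers. On the other hand, a cover has at most $m/2<m-q-1$ isolated members, and thus at most $m-q-2$. Counting incidences, for any $k$ blocks there are at least $k$ covers in which one of them is isolated. By the marriage theorem \citep{phall}, we can assign distinct covers to the blocks, each block being isolated in its cover. This defines $\gamma$ on the assigned covers. On the other covers, choose any isolated member.

If $F_q(P)\ne\emptyset$, let $f(P)=e(P,F_q(P))$. Otherwise the sets $B_q(P_1),\dots,B_q(P_n)$ form a cover $C$. Exactly one agent $i$ has $B_q(P_i)=\gamma(C)$, and we let $f(P)=t_{m-q}(P_i)$. This outcome lies outside $B_q(P_j)$ for all $j\ne i$, so an alternative dominating it would lie in $F_q(P)=\emptyset$. Thus $f$ is anonymous, is efficient, and has the $q$-veto property. It satisfies \eqref{eq:reach} because every block is chosen for some cover.

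Suppose that $f(P)\in B_q(P_i)$. Then the blocks of $P$ form a cover $C$ with $\gamma(C)=B_q(P_i)$, and the union of the other agents' blocks is $X\setminus B_q(P_i)$. If $B_q(P_i')=B_q(P_i)$, the cover is unchanged and the outcome stays in $B_q(P_i)$. If not, then $F_q(P_i',P_{-i})=B_q(P_i)\setminus B_q(P_i')$ is nonempty and contains the outcome. So \eqref{eq:lock} holds, and $f$ is WCSP.
\end{proof}

The second part covers $n\ge m$.

\begin{lem}\label{lem:large}
Suppose $n\ge m$. There is an efficient WCSP anti-plurality rule, which can be chosen anonymous unless $n=m=3$. If $n=m=3$, no anonymous anti-plurality rule is WCSP.
\end{lem}

\begin{proof}
See Appendix \ref{app:large}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:apv}]
For $n\ge m$, apply Lemma \ref{lem:large}. For $n<m$, every profile has an alternative that nobody ranks last. The anti-plurality rules are then exactly the rules with the $1$-veto property, so Theorem \ref{thm:veto} applies with $q=1$.
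\end{proof}

More generally, suppose that exactly $q$ ranks have a score below $s(1)$ and that $nq<m$. Then $W(P)$ consists of the alternatives that nobody places in the last $q$ ranks. The associated scoring rules are therefore the rules with the $q$-veto property, and we obtain the following.

\begin{cor}\label{cor:flat}
Let $q=|\{k\mid s(k)<s(1)\}|$, and suppose $nq<m$. Some scoring rule associated with $s$ is WCSP if and only if $n\ge3$ and $m>n(q+\frac12)$.
\end{cor}

\subsection{Other scoring rules}

We now let both the score vector and the tie-breaking procedure vary.

\begin{thm}\label{thm:other}
A WCSP scoring rule that is not an anti-plurality rule exists if and only if $n<m$ or $(n,m)=(5,3)$.
\end{thm}

We prove the theorem through two lemmas. The first gives a little more than is needed, since it excludes score vectors rather than rules.

\begin{lem}\label{lem:none}
Suppose $n\ge m$ and $(n,m)\ne(5,3)$. If $s(1)>s(m-1)$, then no scoring rule associated with $s$ is WCSP.
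\end{lem}

\begin{proof}
See Appendix \ref{app:none}.
\end{proof}

\begin{lem}\label{lem:53}
Suppose $(n,m)=(5,3)$. Some scoring rule associated with $(4,3,0)$ is WCSP and is not an anti-plurality rule.
\end{lem}

\begin{proof}
See Appendix \ref{app:53}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:other}]
By Lemmas \ref{lem:none} and \ref{lem:53}, it remains to construct a rule when $n<m$. In this range, an anti-plurality rule never selects an agent's last alternative. If $n=2$, a dictatorship sometimes does, and it is a WCSP plurality rule.

Let $3\le n<m$ and $s=(0,-1,\dots,-1,-(n-1))$. If at least $n-1$ agents rank the same alternative first, let $f$ select it. Otherwise, let $f$ select an alternative with the highest score among those that nobody ranks last.

In the first case, the selected alternative scores at least $-(n-1)$ and every other alternative scores at most $-(n-1)$. In the second case, the selected alternative scores at least $-n$. An alternative that someone ranks last is then below the top for at least one further agent, so it scores at most $-n$. Hence $f$ is associated with $s$.

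An agent's last alternative is selected exactly when all other agents rank it first, and in that event her report does not matter. So \eqref{eq:lock} and \eqref{eq:reach} hold with $q=0$. Therefore $f$ is WCSP, and it is not an anti-plurality rule.
\end{proof}

\begin{rem}
The choice of tie-breaking matters even for large $n$. If anti-plurality ties are broken by Borda scores, and remaining ties in any way, the rule is associated with the anti-plurality vector plus a small positive multiple of the Borda vector. By Lemma \ref{lem:none}, it violates WCSP whenever $n\ge m$ and $(n,m)\neq(5,3)$.
\end{rem}

\subsection{Fixed-order tie-breaking}

Finally, we return to the fixed order and extend Lemma \ref{lem:ikeda} to all score vectors.

\begin{thm}\label{thm:fixed}
For all $n\ge2$ and $m\ge3$, the scoring rule with $\succ$ associated with $s$ is WCSP if and only if $s(1)=s(m-1)$ and $n\ge2m-1$.
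\end{thm}

The main step is the range $n<m$, which Theorem 5 of \citet{ikeda} does not cover.

\begin{lem}\label{lem:small}
Suppose $n<m$. No scoring rule with $\succ$ is WCSP.
\end{lem}

\begin{proof}
See Appendix \ref{app:small}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:fixed}]
By Lemmas \ref{lem:ikeda}, \ref{lem:none}, and \ref{lem:small}, only the case $(n,m)=(5,3)$ with $s(1)>s(2)$ remains. Following \citet{ikeda}, take the profile
\[
(x_3,x_2,x_1),\ (x_1,x_3,x_2),\ (x_2,x_1,x_3),\ (x_1,x_2,x_3),\ (x_2,x_1,x_3).
\]
Here $W(P)=\{x_1,x_2\}$, so the outcome is $x_1$, which agent 1 ranks last. She obtains $x_2$ by reporting $(x_2,x_3,x_1)$, so the rule violates WCSP.
\end{proof}

\begin{table}[ht]
\centering
\begin{tabular}{|l|l|c|}\hline
Class of rules & Contains a WCSP rule iff & Theorem\\ \hline
Anti-plurality & $n\ge m$ or $3\le n<2m/3$ & \ref{thm:apv}\\ \hline
$q$-veto property, $1\le q<m$ & $n\ge3$ and $m>n(q+1/2)$ & \ref{thm:veto}\\ \hline
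Scoring, not anti-plurality & $n<m$ or $(n,m)=(5,3)$ & \ref{thm:other}\\ \hline
Scoring with $\succ$, given $s$ & $s(1)=s(m-1)$ and $n\ge2m-1$ & \ref{thm:fixed}\\ \hline
\end{tabular}
\caption{Existence of WCSP rules for $n\ge2$ and $m\ge3$}
\label{table}
\end{table}

\section{Conclusion}

We have separated the roles of scores and of tie-breaking in WCSP; Table \ref{table} collects the resulting conditions. The threshold $2m-1$ is caused by the fixed order, and other procedures reach smaller electorates while also securing efficiency. The special position of anti-plurality scores, in contrast, survives arbitrary tie-breaking when $n\ge m$, except for five agents and three alternatives.

We have not listed all score vectors that admit a WCSP rule under some tie-breaking. With $q$ as in Corollary \ref{cor:flat}, this question remains open for $3\le n<m\le nq$ and for $(n,m)=(5,3)$.

\begin{thebibliography}{99}

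\bibitem[Arribillaga et al.(2022)]{regret}
Arribillaga, R. P., Bonifacio, A. G., Fernandez, M. A. (2022). Regret-free truth-telling voting rules, arXiv:2208.13853.

\bibitem[Arribillaga et al.(2026)]{group}
Arribillaga, R. P., Bonifacio, A. G., Fioravanti, F. (2026). Obvious group manipulations in voting, arXiv:2611.26224.

\bibitem[Aziz and Lam(2021)]{aziz}
Aziz, H., Lam, A. (2021). Obvious manipulability of voting rules, in \emph{Algorithmic Decision Theory}, Springer, 179--193.

\bibitem[Barber\`a and Dutta(1982)]{barbera}
Barber\`a, S., Dutta, B. (1982). Implementability via protective equilibria, \emph{Journal of Mathematical Economics}, 10, 49--65.

\bibitem[Bogomolnaia et al.(2021)]{bhm}
Bogomolnaia, A., Holzman, R., Moulin, H. (2021). Worst case in voting and bargaining, arXiv:2104.02316.

\bibitem[Gibbard(1973)]{gibbard}
Gibbard, A. (1973). Manipulation of voting schemes: A general result, \emph{Econometrica}, 41, 587--601.

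\bibitem[Gurvich and Naumova(2021)]{gurvich}
Gurvich, V., Naumova, M. (2021). Polynomial algorithms computing two lexicographically safe Nash equilibria in finite two-person games with tight game forms given by oracles, arXiv:2108.05469.

\bibitem[M. Hall(1945)]{mhall}
Hall, M. (1945). An existence theorem for Latin squares, \emph{Bulletin of the American Mathematical Society}, 51, 387--388.

\bibitem[P. Hall(1935)]{phall}
Hall, P. (1935). On representatives of subsets, \emph{Journal of the London Mathematical Society}, 10, 26--30.

\bibitem[Ikeda(2026)]{ikeda}
Ikeda, K. (2026). Worst-case strategy-proofness, arXiv:2606.22021.

\bibitem[Maskin(1999)]{maskin}
Maskin, E. (1999). Nash equilibrium and welfare optimality, \emph{Review of Economic Studies}, 66, 23--38.

\bibitem[Moulin(1981)]{moulin}
Moulin, H. (1981). Prudence versus sophistication in voting strategy, \emph{Journal of Economic Theory}, 24, 398--412.

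\bibitem[Moulin and Peleg(1982)]{mp}
Moulin, H., Peleg, B. (1982). Cores of effectivity functions and implementation theory, \emph{Journal of Mathematical Economics}, 10, 115--145.

\bibitem[Satterthwaite(1975)]{satterthwaite}
Satterthwaite, M. A. (1975). Strategy-proofness and Arrow's conditions, \emph{Journal of Economic Theory}, 10, 187--217.

\bibitem[Troyan and Morrill(2020)]{troyan}
Troyan, P., Morrill, T. (2020). Obvious manipulations, \emph{Journal of Economic Theory}, 185, 104970.

\end{thebibliography}

\appendix
\section{Appendix}

\subsection{Proof of Lemma \ref{lem:large}}\label{app:large}

Say that an agent \emph{vetoes} her last alternative, so that $W(P)$ is the set of least vetoed alternatives. Call $P$ \emph{full} if every alternative is vetoed. If $P$ is not full, then $W(P)=F_0(P)$ and we set $f(P)=e(P,F_0(P))$. At a full profile no alternative dominates another, so any choice from $W(P)$ is efficient. We shall make this choice so that:
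\begin{enumerate}
\item[(a)] if $P$ is full and $f(P)=t_m(P_i)=t_m(P_i')$, then $f(P_i',P_{-i})=f(P)$;
\item[(b)] for all $i$ and $P_i$, some full profile $(P_i,P_{-i})$ has outcome $t_m(P_i)$.
\end{enumerate}
These conditions imply WCSP. Indeed, if $f(P)=t_m(P_i)$, then $P$ is full. A report with the same veto leaves the outcome unchanged by (a). A report with a different veto makes $f(P)$ the unique least vetoed alternative. So \eqref{eq:lock} holds with $q=0$, and (b) gives \eqref{eq:reach}.

\medskip\noindent\textbf{Case 1. $n>m$:}
At a full profile, let $x_k$ be the $\succ$-first among the most vetoed alternatives. Select the first member of $W(P)$ in the list $x_{k+1},\dots,x_m,x_1,\dots,x_k$. The choice depends only on the numbers of vetoes, so it is anonymous and satisfies (a). For (b), let $t_m(P_i)=x_{k+1}$, with indices modulo $m$. Let the other agents vote so that $x_k$ has $n-m+1\ge2$ vetoes in total and every other alternative has one. Then $x_{k+1}$ is selected.

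\medskip\noindent\textbf{Case 2. $n=m\ge4$:}
At a full profile, each alternative has one veto and $W(P)=X$. Let $Q_k$ be the preference that vetoes $x_k$. For $k\in\{1,2,3\}$, put $b_k=1$ if $t_1(Q_k)\succ t_2(Q_k)$, and $b_k=0$ otherwise. We use the standard partition of $\{0,1\}^3$ into three edges and two opposite vertices.
\begin{itemize}
\item If $b_1,b_2,b_3$ are not all equal, exactly one $k\in\{1,2,3\}$ satisfies $(b_{k+1},b_{k+2})=(0,1)$, with indices modulo $3$. Select $x_k$.
\item If they are all equal, select the $Q_1$-best member of $\{x_4,\dots,x_m\}$.
\end{itemize}
This choice is anonymous. For every $k\in\{1,\dots,m\}$, the alternative $x_k$ is selected at some full profile, and whether it is selected does not depend on $Q_k$. This gives (a) and (b).

\medskip\noindent\textbf{Case 3. $n=m=3$:}
At a full profile, $W(P)=X$. Select $t_1(P_1)$ if $(t_3(P_1),t_3(P_2),t_3(P_3))$ is an even permutation of $(x_1,x_2,x_3)$, and select $t_1(P_2)$ otherwise. The agent who vetoes the outcome is not the agent whose top is used, so (a) holds. Given $i$ and $P_i$, the other two vetoes can be arranged to produce either parity. So we can have the top of an agent other than $i$ used, and let that top be $t_3(P_i)$. This gives (b).

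It remains to exclude anonymity in this case. Suppose that $f$ is any anonymous WCSP anti-plurality rule. Write full profiles as $(Q_1,Q_2,Q_3)$, where $Q_k$ vetoes $x_k$. By Lemma \ref{lem:basic}, an outcome $x_k$ persists when $Q_k$ changes. If all three alternatives were selected at full profiles, there would be preferences with
\[
f(\cdot,Q_2,Q_3)\equiv x_1,\qquad f(Q_1',\cdot,Q_3')\equiv x_2,\qquad f(Q_1'',Q_2'',\cdot)\equiv x_3.
\]
Consider the outcome at $(Q_1',Q_2'',Q_3)$. If it is $x_1$, then $f(Q_1'',Q_2'',Q_3)=x_1$. If it is $x_2$, then $f(Q_1',Q_2,Q_3)=x_2$. If it is $x_3$, then $f(Q_1',Q_2'',Q_3')=x_3$. Each conclusion contradicts the display.

So some alternative $z$ is never selected at a full profile, and hence never when it is vetoed. Take a full profile $P$, let $x=f(P)$, let $y$ be the third alternative, and let $i$ be the agent who vetoes $y$. Put $P_i^\star=(x,y,z)$. At $(P_i^\star,P_{-i})$ only $y$ has no veto, so the outcome is $y$, and $y=w_i(P_i^\star)$. Reporting $P_i$ gives $x$, contrary to WCSP.\hfill\qed

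\subsection{Proof of Lemma \ref{lem:none}}\label{app:none}

Let $f$ be a WCSP scoring rule associated with $s$. If $f(P)=x=t_m(P_i)$, then by Lemma \ref{lem:basic}, $x$ is still selected when $i$ moves any $y\ne x$ to the top. Hence, for any $n$ and $m$,
\begin{equation}\label{eq:margin}
S(P,x)-S(P,y)\ge s(1)-s(r(P_i,y))\qquad\text{for all }y\ne x.
\end{equation}
Now assume the hypotheses of the lemma. By \eqref{eq:margin}, $f(P)\ne t_m(P_i)$ in each of the following situations:
\begin{enumerate}
\item[(E1)] $t_{m-1}(P_i)\in W(P)$;
\item[(E2)] $s(1)>s(2)$ and $|W(P)|\ge3$.
\end{enumerate}
For (E2), take a member $y$ of $W(P)$ that is neither first nor last in $P_i$.

A \emph{Latin list} consists of $m$ preferences in which each alternative takes each rank once. It gives all alternatives the same score. For every permutation $\sigma$ of $X$ without fixed points, there is a Latin list in which the preference with $x$ last has $\sigma(x)$ in rank $m-1$, for all $x$. This holds because every $2\times m$ Latin rectangle extends to an $m\times m$ Latin square \citep{mhall}.

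Fix distinct $x,y,z\in X$. A \emph{pair} consists of preferences $(x,y,\dots)$ and $(y,x,\dots)$. A \emph{triple} consists of preferences $(x,y,z,\dots)$, $(y,z,x,\dots)$, and $(z,x,y,\dots)$. If $s(1)>s(2)$, the alternatives receiving the highest score from a pair are exactly $x,y$, and those receiving the highest score from a triple are exactly $x,y,z$.

The four cases below are exhaustive, because $s(2)=s(m-1)$ when $m=3$.

\medskip\noindent\textbf{Case 1. $n=m$ or $s(1)=s(2)$:}
If $n=m$, take any Latin list. Then $W(P)=X$, and (E1) excludes every alternative.

Let $n>m$ and $s(1)=s(2)$. The number $p$ of ranks with score $s(1)$ satisfies $2\le p\le m-2$. Take a set $A$ of $p$ alternatives. Both $A$ and its complement have at least two elements, so there is $\sigma$ without fixed points such that $\sigma(A)=A$. To a Latin list for $\sigma$, add $n-m$ agents who place $A$ in their first $p$ ranks. Then $W(P)=A$, and (E1) excludes every member of $A$, a contradiction.

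\medskip\noindent\textbf{Case 2. $s(1)>s(2)$, $m\ge4$, and $n\ge m+2$:}
Choose $\sigma$ without fixed points that exchanges $x$ and $y$. Write $n-m=2a+3b$ with $a\ge0$ and $b\in\{0,1\}$, and add $a$ pairs and $b$ triples to a Latin list for $\sigma$. If $a\ge1$, then $W(P)=\{x,y\}$, and (E1) excludes both. If $a=0$, then $W(P)=\{x,y,z\}$, and (E2) excludes all three. Either way we have a contradiction.

\medskip\noindent\textbf{Case 3. $s(1)>s(2)>s(m-1)$ and $n=m+1$:}
Add one preference $(x,y,\dots)$ to a Latin list with $\sigma(x)=y$. Then $f(P)=x$ and
\[
S(P,x)-S(P,y)=s(1)-s(2)<s(1)-s(m-1),
\]
contrary to \eqref{eq:margin}.

\medskip\noindent\textbf{Case 4. $s(1)>s(2)=s(m-1)$, and either $n=m+1$, or $m=3$ and $n\ge6$:}
Subtracting a constant, assume $s=(\alpha,0,\dots,0,-\beta)$ with $\alpha>0$ and $\beta\ge0$. Let $[u,u']$ denote a fixed preference with $u$ first and $u'$ last. Write $X=\{x,y,z,v_1,\dots,v_{m-3}\}$. Give agents $3,\dots,m+1$ the preferences
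\[
[x,v_1],\ [v_1,v_2],\ \dots,\ [v_{m-3},z],\ [y,z];
\]
for $m=3$ these are $[x,z]$ and $[y,z]$. Since $n-m-1\neq1$, any further agents can be divided into pairs and triples. They give $x$ and $y$ the same score and give no alternative more. Keep agents $3,\dots,n$ fixed. The scores from agents $1,\dots,m+1$ are as follows:
\[
\begin{array}{cc|cccc}
\text{agent 1}&\text{agent 2}&x&y&z&v_k\\ \hline
{[z,x]}&[x,y]&2\alpha-\beta&\alpha-\beta&\alpha-2\beta&\alpha-\beta\\
{[y,x]}&[z,y]&\alpha-\beta&2\alpha-\beta&\alpha-2\beta&\alpha-\beta
\end{array}
\]
In the first row the outcome is $x$, which agent 1 ranks last. In the second it is $y$, which agent 2 ranks last. By Lemma \ref{lem:basic}, when agent 1 reports $[y,x]$ and agent 2 reports $[x,y]$, the outcome is both $x$ and $y$, a contradiction.\hfill\qed

\subsection{Proof of Lemma \ref{lem:53}}\label{app:53}

At a given profile, let $p(a)$ and $v(a)$ be the numbers of agents who rank $a$ first and last, respectively. Name the alternatives $x,y,z$ so that $v(x)\le v(y)\le v(z)$. The \emph{pattern} $(v(x),v(y),v(z))$ is one of $(0,0,5)$, $(0,1,4)$, $(0,2,3)$, $(1,1,3)$, and $(1,2,2)$. Define $f$ as follows.
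\begin{itemize}
\item In patterns $(0,0,5)$ and $(1,1,3)$, select whichever of $x,y$ is ranked first by a majority of the agents who rank $z$ last.
\item In pattern $(0,1,4)$, select $y$ if all four agents who rank $z$ last rank $y$ first, and select $x$ otherwise.
\item In patterns $(0,2,3)$ and $(1,2,2)$, select $x$.
\end{itemize}
Because of the second clause, $f$ is not an anti-plurality rule.

\medskip\noindent\textbf{Step 1. The rule maximizes the score:}
For $s=(4,3,0)$, the score of $a$ is $15+p(a)-3v(a)$. The selected alternative has $v\le1$, so it scores at least $12$. An alternative with $v\ge2$ has $p\le3$, so it scores at most $12$. It remains to compare $x$ with $y$ in three patterns.

In pattern $(0,0,5)$, the selected alternative has more first places. In pattern $(1,1,3)$, it has at least two first places, and its rival has at most two. In pattern $(0,1,4)$, if $p(y)=4$, then $y$ scores $16$ and $x$ scores at most $16$. If $p(y)\le3$, then $y$ scores at most $15$ and $x$ scores at least $15$. Hence $f(P)\in W(P)$ for all $P$.

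\medskip\noindent\textbf{Step 2. The rule is WCSP:}
Pattern $(1,2,2)$ gives \eqref{eq:reach} with $q=0$. Suppose that $f(P)=a=t_3(P_i)$. For a suitable naming $b,c$ of the other alternatives, the other four agents are in one of three situations.
\begin{enumerate}
\item All rank $a$ first and $c$ last. According as $i$ ranks $a$, $b$, or $c$ last, the pattern is $(0,1,4)$, $(0,1,4)$, or $(0,0,5)$.
\item One ranks $b$ last, three rank $c$ last, and at least two of these three rank $a$ first. The corresponding patterns are $(1,1,3)$, $(0,2,3)$, and $(0,1,4)$. In the last of these, the agents who rank $c$ last do not all rank $b$ first.
\item Two rank $b$ last and two rank $c$ last. The corresponding patterns are $(1,2,2)$, $(0,2,3)$, and $(0,2,3)$.
\end{enumerate}
In all nine instances $f$ selects $a$. So \eqref{eq:lock} holds, and $f$ is WCSP by Lemma \ref{lem:basic}.\hfill\qed

\subsection{Proof of Lemma \ref{lem:small}}\label{app:small}

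Suppose that $n<m$ and that the scoring rule $f$ with $\succ$ associated with $s$ is WCSP. Define $q\in\{0,\dots,m-1\}$ by
\[
m-q=\max\{r(P_i,x)\mid P\in\mathcal P^n,\ i\in N,\ x\in W(P)\}.
\]
Then $f$ has the $q$-veto property. Put $d(k)=s(1)-s(k)$. At a given profile, let
\[
T(u)=\sum_{j\ne1}d(r(P_j,u)),\qquad D(u)=T(u)+d(r(P_1,u)).
\]
We call $D(u)$ the \emph{loss} of $u$; the set $W(P)$ consists of the alternatives with the smallest loss. Note that $W$ is invariant under permutations of the agents and commutes with permutations of the alternatives. We distinguish three cases.

\medskip\noindent\textbf{Case 1. $n=2$:}
By Proposition \ref{prop:two}, $O_i(P_i)=\{y\}$ for some $i$, $P_i$, and $y$. Let $z$ be the $P_i$-best alternative other than $y$, and let the other agent rank $z$ first and $y$ last. Then
\[
s(1)+s(m)\ge S(P,y)\ge S(P,z)\ge s(2)+s(1),
\]
so $s(2)=s(m)$. Now let agent 1 rank $x_3$ first and $x_2$ last, and let agent 2 rank $x_2$ first. The outcome is $x_2$. Agent 1 obtains $x_1$ by ranking it first, contrary to Lemma \ref{lem:basic}.

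\medskip\noindent\textbf{Case 2. $n\ge3$ and $q\ge1$:}
If $nq\ge m$, some profile would place every alternative in the last $q$ ranks of some agent, contrary to the $q$-veto property. Hence $m\ge3q+1\ge2q+2$.

Take $P$ and $x\in W(P)$ with $r(P_1,x)=m-q$, and put $B=B_q(P_1)$. We modify $P$ twice.

First, in every $P_j$ with $j\ne1$, move $B$ to the first $q+1$ ranks with $x$ first, keeping the order of the other alternatives. The loss of $x$ weakly falls, to $d(m-q)$. No loss outside $B$ falls, and every member of $B$ has loss at least $d(m-q)$. So $x$ remains in $W(P)$.

Second, let $u=t_{m-q}(P_2)$. Since $m-q\ge q+2$, we have $u\notin B$. In every $P_j$ with $j\ge3$, move $u$ to rank $2$, keeping the order of the other alternatives. The loss of $x$ is unchanged, the loss of $u$ is at least $d(m-q)$, and no other loss falls. So $x$ again remains in $W(P)$.

Take $y\in B\setminus\{x\}$. None of the agents $2,\dots,n$ ranks $y$ first, so
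\begin{equation}\label{eq:uy}
T(u)=d(m-q)+(n-2)d(2)\le d(m-q)+T(y).
\end{equation}
Permuting the alternatives in $P$, we may assume that $x=x_1$ and $y=x_m$. Then $f(P)=x\in B$. Let $P_1'$ rank $u$ first and place $B$ in the last $q+1$ ranks, with $y$ in rank $m-q$. At $(P_1',P_{-1})$, the $q$-veto property excludes $B\setminus\{y\}$. By \eqref{eq:uy} and $u\succ y$, the outcome is not $y$ either. This contradicts \eqref{eq:lock}.

\medskip\noindent\textbf{Case 3. $n\ge3$ and $q=0$:}
Write $x=x_1$, $\delta=d(2)$, and $L=d(m)>0$. Call $P$ a \emph{$k$-profile} if $x\in W(P)$, agent 1 ranks $x$ last, exactly $k$ other agents rank $x$ second, and the remaining $n-1-k$ agents rank $x$ first.

A $0$-profile exists. Indeed, since $q=0$, there is a profile at which $x\in W(P)$ and agent 1 ranks $x$ last, and we may move $x$ to the top of every other preference. At any $k$-profile the outcome is $x$, so \eqref{eq:margin} gives
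\begin{equation}\label{eq:slack}
T(u)\ge D(x)=L+k\delta\qquad\text{for all }u\ne x.
\end{equation}

\noindent\textbf{Step 1. If a $k$-profile exists, then $(n-1-2k)\delta\ge L$:}
Take a $k$-profile. Since $n<m$, some alternative $u$ is ranked last by nobody, and $u\ne x$. Move $u$ to rank $m-1$ in $P_1$, keeping $x$ last. By \eqref{eq:slack}, we still have a $k$-profile.

For $j=2,\dots,n$ in turn, exchange $u$ in $P_j$ with the highest alternative other than $x$, doing nothing if that alternative is $u$. Each exchange yields another $k$-profile. Indeed, it does not move $x$, and it lowers no loss except that of $u$. The loss of $u$ falls by at most $d(m-1)$, because $u$ was not last in $P_j$. By \eqref{eq:slack}, applied to the profile just before the exchange, that loss was at least $D(x)+d(m-1)$.

In the end, $k$ of the agents $2,\dots,n$ rank $u$ first and the others rank it second. So $T(u)=(n-1-k)\delta$, and \eqref{eq:slack} gives the claim.

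\medskip\noindent\textbf{Step 2. A $k$-profile violating this bound:}
Step 1 with $k=0$ gives $(n-1)\delta\ge L$, so $\delta>0$. Let $k\ge1$ be the least integer with $(n-1-2k)\delta<L$. Then
\begin{equation}\label{eq:k}
(n+1-2k)\delta\ge L>0.
\end{equation}
Thus $k\le n/2$, and $k\le n-2$ because $n\ge3$ and $k$ is an integer.

Choose distinct alternatives $v_1,\dots,v_{k+1}$ other than $x$. Let each agent $j\le k+1$ rank $v_j$ first. Let agent 1 rank $x$ last, let agents $2,\dots,k+1$ rank $x$ second, and let agents $k+2,\dots,n$ rank $x$ first. In addition, let agent 2 rank $v_1$ last and let agent $n$ rank $v_2$ last. Then $D(x)=L+k\delta$.

Suppose that $k\ge2$. Every alternative other than $x$ is ranked first at most once, so its loss is at least $(n-1)\delta$. By \eqref{eq:k}, $D(x)\le(n+1-k)\delta\le(n-1)\delta$.

Suppose that $k=1$. Each of $v_1,v_2$ has loss at least $L+(n-2)\delta\ge L+\delta$. Every alternative outside $\{x,v_1,v_2\}$ has loss at least $n\delta\ge L+\delta$.

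In both situations $x\in W(P)$. So $P$ is a $k$-profile, and Step 1 contradicts the choice of $k$.\hfill\qed

\end{document}
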